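# Simultaneous Variational Inequalities and Generic Rigidity of Monotone Mappings in Separable Hilbert Spaces of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a monotone mapping $T$ rigid if its nonnegative constant multiples are the only monotone mappings whose variational inequality shares a solution with that of $T$ on every segment. On a bounded open convex subset of a real Hilbert space, no inverse strongly monotone mapping is rigid. In contrast, if the space is separable and has dimension at least three, then a Baire typical monotone nonexpansive mapping on such a set is rigid. The same is true among the nonexpansive mappings satisfying $\langle Tx-Ty,x-y\rangle\ge u\|Tx-Ty\|^p$, for any fixed $u>0$ and $p>2$. The restrictions on the exponent and the dimension are sharp. We also show that a monotone linear mapping is rigid on $\mathbb R^n$ exactly when it is not inverse strongly monotone.

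## 1. Introduction

In what follows, $H\ne\{0\}$ is a real Hilbert space and $I$ is its identity mapping. For a nonempty closed convex set $C$ in the domain of a mapping $T$ with values in $H$, put
$$VI(C,T)=\{x\in C:\langle Tx,y-x\rangle\ge0,\ \forall y\in C\}.\tag{1.1}$$
Censor, Gibali, Reich and Sabach [2] studied common solutions of variational inequalities. For two mappings on one set, the problem reads
$$\text{(PSVIP)}\qquad\text{find }x\in VI(C,S)\cap VI(C,T).\tag{1.2}$$
In the split problem of Censor, Gibali and Reich [3], the second inequality is posed on a subset $K$ of another Hilbert space, which is reached by a bounded linear operator $A$:
$$\text{(SVIP)}\qquad\text{find }x\in VI(C,T)\text{ with }Ax\in VI(K,S).\tag{1.3}$$
He and Du [1] constructed viscosity schemes for both problems when $S$ and $T$ are inverse strongly monotone and a solution exists. They illustrated (PSVIP) as follows.

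**Example 1.1** (see [1, Example 1.1]). On the real line, the variational inequalities for $Tx=2x$ and $Sx=4x^3$ have a common solution on *every* interval $[a,b]$.

So the solutions of all these variational inequalities cannot distinguish $2x$ from $4x^3$. We ask whether this is the rule. Does a monotone mapping always have such a companion, or can its variational inequalities determine it?

**Definition 1.2.** Let $U\subset H$ be nonempty, open and convex. Two mappings $S,T:U\to H$ are *compatible* if (PSVIP) is solvable on every closed segment $C\subset U$. A continuous monotone mapping $T$ is *rigid on $U$* if every monotone mapping $S:U\to H$ compatible with it equals $cT$ for some constant $c\ge0$. No continuity of $S$ is assumed.

The sets (1.1) depend only on the directions of the vectors $Tx$, and several authors have studied mappings from this point of view. In 2001, John [4] considered demand data that become monotone after positive rescaling. In 2003, Hadjisavvas [5] introduced an equivalence relation that identifies pseudomonotone operators with the same directions. Crouzeix and Rapcsák [6], and recently De Pascale and Pegon [7], gave conditions under which a field of directions comes from a generalized convex function. These works concern the existence of a good representative of a field of directions. Our question concerns its uniqueness.

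A complementary uniqueness theorem is due to Boulmezaoud, Cieutat and Daniilidis [8]: a smooth convex function that is bounded below is determined, up to an additive constant, by the *norm* of its gradient. Directions do not suffice for a nonconstant smooth convex function $f$, since $\nabla f$ and $\nabla e^f$ are compatible. Concerning typical behavior, Wang [9] proved that most maximally monotone operators have a unique zero. We know of no earlier result on typical rigidity.

In this paper, we first extend Example 1.1 to every inverse strongly monotone mapping on a bounded open convex set (Theorem 3.1). These mappings are dense among the monotone nonexpansive ones. Nevertheless, if $H$ is separable and $\dim H\ge3$, a typical monotone nonexpansive mapping on such a set is rigid, and it is even rigid on every open convex subset. This persists if inverse strong monotonicity is imposed with any exponent $p>2$ in place of $2$ (Theorem 3.4). It fails in dimensions one and two (Proposition 3.5). We then draw a consequence for (SVIP) and characterize the rigid linear mappings on $\mathbb R^n$.

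## 2. Preliminaries

When two points $x,y$ are understood, we write $\Delta x=y-x$, $\Delta T=Ty-Tx$, and similarly for other functions. For a set $\Gamma\subset H$, put $\Gamma_\rho=\{z\in H:\operatorname{dist}(z,\Gamma)<\rho\}$. A mapping $T$ is said to be

1. *monotone* if $\langle\Delta T,\Delta x\rangle\ge0$ for all $x,y$, and *strictly monotone* if the inequality is strict for $x\neq y$;
2. *$\mu$-strongly monotone*, where $\mu>0$, if $\langle\Delta T,\Delta x\rangle\ge\mu\|\Delta x\|^2$ for all $x,y$;
3. *$u$-inverse strongly monotone*, where $u>0$, if $\langle\Delta T,\Delta x\rangle\ge u\|\Delta T\|^2$ for all $x,y$;
4. *nonexpansive* if $\|\Delta T\|\le\|\Delta x\|$ for all $x,y$.

The letter $D$ always denotes a nonempty bounded open convex subset of $H$. For $p\ge2$ and $u\ge0$, let $\mathcal M_{p,u}(D)$ be the set of nonexpansive mappings $T:D\to H$ such that
$$\langle\Delta T,\Delta x\rangle\ge u\|\Delta T\|^p,\qquad\forall x,y\in D.\tag{2.1}$$
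This is a complete metric space under the supremum norm $\|\cdot\|_\infty$. For $u=0$ it consists of all monotone nonexpansive mappings. A property is *typical* if it holds on a dense $G_\delta$ set.

Let $T$ be monotone. As in [7], a chain $x_0,\dots,x_k$ with $k\ge1$ is *ascending* if $\langle Tx_i,d_i\rangle>0$ for every $i<k$, where $d_i=x_{i+1}-x_i$. We define its *cost* to be the left side of
$$\sum_{i<k}\log\frac{\langle Tx_{i+1},d_i\rangle}{\langle Tx_i,d_i\rangle}\le\sum_{i<k}\frac{\langle Tx_{i+1}-Tx_i,d_i\rangle}{\langle Tx_i,d_i\rangle}.\tag{2.2}$$
By monotonicity, the cost is nonnegative and $T$ vanishes at no point of the chain.

**Lemma 2.1.** *Let $T$ be continuous and monotone on a nonempty open convex set $U$, and let $Q$ be dense in $U$. Suppose that for all distinct $x,y\in Q$ there are ascending chains in $U$ from $x$ to $y$ of arbitrarily small cost. Then $T$ is rigid on $U$.*

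*Proof.* Let $S$ be monotone and compatible with $T$. If $\langle Tx,h\rangle>0$, then continuity gives $VI([x,x+th],T)=\{x\}$ for small $t>0$. Hence $\langle Sx,h\rangle\ge0$. Therefore $Sx=\varphi(x)Tx$ with $\varphi(x)\ge0$ wherever $Tx\ne0$.

Along an ascending chain, the monotonicity of $S$ gives
$$\varphi(x_i)\langle Tx_i,d_i\rangle\le\varphi(x_{i+1})\langle Tx_{i+1},d_i\rangle.$$
Thus $\varphi(x_0)\le e^{\mathrm{cost}}\varphi(x_k)$, and so $\varphi$ equals a constant $c$ on $Q$.

Fix $x\in U$. The inequality $\langle cTy-Sx,y-x\rangle\ge0$ holds for $y\in Q$, and hence for all $y\in U$. Taking $y=x+th$ and letting $t\downarrow0$, we get $\langle cTx-Sx,h\rangle\ge0$ for every $h$. So $Sx=cTx$. $\square$

**Lemma 2.2.** *Let $\dim H\ge2$, $\|v\|=1$ and $a=\langle m,v\rangle>0$. There are a linear operator $N$ on $H$ and a vector $\xi$ such that*
$$Nv=m,\quad\|N\|=\|m\|,\quad\langle\xi,v\rangle=1,\quad\|\xi\|^2\le2,\quad\langle Nh,h\rangle=a\langle\xi,h\rangle^2\ \ \forall h\in H.$$

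*Proof.* Write $m=av+cv'$ with a unit vector $v'\perp v$. By the intermediate value theorem, some $t\in[0,1]$ satisfies $(1-t)^2c^2=4ta^2$. Let $N$ vanish on $\{v,v'\}^\perp$, and in the basis $v,v'$ put
$$N=\begin{pmatrix}a&-tc\\c&ta\end{pmatrix},\qquad\xi=v+\frac{(1-t)c}{2a}v'.$$
The columns of $N$ are orthogonal and have norms $\|m\|$ and $t\|m\|$. The choice of $t$ gives $\langle Nh,h\rangle=a\langle\xi,h\rangle^2$ and $\|\xi\|^2=1+t$. $\square$

A continuous mapping on an open set $U\subset\mathbb R^n$ is *piecewise affine* if $U$ is covered by finitely many $n$-simplices such that the mapping is affine on the part of $U$ in each of them. A piece is *symmetric* if its linear part is self-adjoint. The next lemma is an accessibility statement in the spirit of Carathéodory [10].

**Lemma 2.3.** *Let $n\ge3$ and let $U\subset\mathbb R^n$ be bounded, open and convex. Let $F:U\to\mathbb R^n$ be strongly monotone and piecewise affine, with no symmetric piece. If $Fx\ne0$ and $Fy\ne0$, then there is an ascending chain in $U$ from $x$ to $y$.*

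*Proof.* Consider a piece with linear part $M$. Then $M$ is invertible and $J=M-M^*\ne0$. Call a vector $q\ne0$ *exceptional* if $\langle Jh,h'\rangle=0$ for all $h,h'\perp q$. In that case $J(q^\perp)\subset\mathbb Rq$, so $J$ has rank at most two. A nonzero skew operator cannot vanish on a hyperplane, so $q\in\operatorname{ran}J$.

Since $n\ge3$, the exceptional vectors of a piece, together with $0$, lie in a proper subspace. Consequently, there is a finite union $Z$ of hyperplanes such that, for every $z\in U\setminus Z$, the mapping $F$ is affine near $z$ and $q=Fz$ is nonzero and not exceptional.

We claim that every such $z$ lies on a closed ascending chain in $U$. Choose $e_1,e_2\perp q$ with $\omega=\frac12\langle Je_1,e_2\rangle>0$, and put $c(t)=(\cos t-1)e_1+(\sin t)e_2$. The mean of $\langle Mc,c'\rangle$ over a period is $\omega$. Hence the function $\beta$ defined by $\beta(0)=0$ and $\beta'=\omega-\langle Mc,c'\rangle$ is periodic. The closed curve
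$$\gamma(t)=z+rc(t)+r^2\beta(t)\frac{q}{\|q\|^2}$$
passes through $z$ and satisfies $\langle F\gamma,\gamma'\rangle=r^2\omega+O(r^3)>0$ for small $r>0$. A sufficiently fine inscribed polygon proves the claim.

Let $V$ be the set of endpoints of ascending chains in $U$ that start at $x$. It is nonempty because $Fx\ne0$. Its complement
$$W=U\setminus V=\{w\in U:\langle Fz,w-z\rangle\le0,\ \forall z\in V\cup\{x\}\}$$
is convex and closed in $U$. Suppose that $W$ has an interior point. Then $\Sigma=U\cap\partial W$ is nonempty. Its points belong to $W$ and are limits of points of $V$, so
$$\langle Fz,w-z\rangle\le0,\qquad\forall z\in\Sigma,\ w\in W.\tag{2.3}$$

If $z\in\Sigma\setminus Z$, take a closed ascending chain at $z$ and replace its first point by a nearby point of $V$. The chain remains ascending, which gives the contradiction $z\in V$. Thus $\Sigma\subset Z$.

Locally, the convex hypersurface $\Sigma$ is the graph of a continuous function. Since it is covered by finitely many hyperplanes, it contains a nonempty relatively open subset $\Sigma_0$ of one of them. By (2.3), $F$ is normal to this hyperplane on $\Sigma_0$. Hence $\langle Fz-Fz',z-z'\rangle=0$ for $z,z'\in\Sigma_0$, contrary to strong monotonicity.

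So $V$ is dense in $U$. The open set $\{z\in U:\langle Fz,y-z\rangle>0\}$ contains $y-tFy$ for small $t>0$, and therefore meets $V$. This shows that $y\in V$. $\square$

## 3. Main Results

We begin with the class of mappings used in [1].

**Theorem 3.1.** *Let $T:D\to H$ be $u$-inverse strongly monotone. For $z\in H$ and $c\in\mathbb R$, put*
$$Sx=\bigl(c+\langle Tx,x-z\rangle\bigr)Tx.\tag{3.1}$$
*Then:*

(a) *for each $z$ and all sufficiently large $c$, the mapping $S$ is inverse strongly monotone, and $VI(C,S)=VI(C,T)$ for every nonempty closed convex $C\subset D$;*

(b) *if $T\not\equiv0$, then $z$ can be chosen so that $S$ is not a constant multiple of $T$.*

*In particular, $T$ is not rigid on $D$.*

*Proof.* (a) The mapping $T$ is Lipschitz and hence bounded. Let $r=\sup_{x\in D}\|x-z\|$, and take $c$ so large that $\varphi(x)=c+\langle Tx,x-z\rangle\ge r^2/u$ on $D$. Since $\varphi>0$, the solution sets agree.

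Let a bar denote the average of the values at $x$ and $y$. Then
$$\Delta\varphi=\langle\bar T,\Delta x\rangle+\langle\Delta T,\bar x-z\rangle,\qquad\Delta S=\bar\varphi\,\Delta T+\Delta\varphi\,\bar T.$$
It follows that
$$\begin{aligned}\langle\Delta S,\Delta x\rangle&=\bar\varphi\langle\Delta T,\Delta x\rangle+(\Delta\varphi)^2-\Delta\varphi\,\langle\Delta T,\bar x-z\rangle\\&\ge\Bigl(u\bar\varphi-\frac{r^2}2\Bigr)\|\Delta T\|^2+\frac12(\Delta\varphi)^2\ge\frac12\Bigl(u\bar\varphi\|\Delta T\|^2+(\Delta\varphi)^2\Bigr).\end{aligned}$$
By the Cauchy–Schwarz inequality,
$$\|\Delta S\|^2\le\bigl(\bar\varphi/u+\|\bar T\|^2\bigr)\bigl(u\bar\varphi\|\Delta T\|^2+(\Delta\varphi)^2\bigr).$$
The first factor is bounded, so (a) follows.

(b) Take a ball $B\subset D$ on which $T$ does not vanish. It suffices to find $z$ such that $\langle Tx,x-z\rangle$ is nonconstant on $B$. If there were no such $z$, then $\langle Tx,x\rangle$ and every $\langle Tx,z\rangle$ would be constant on $B$. The latter makes $T$ a nonzero constant on $B$, which contradicts the former.

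Finally, $T\equiv0$ is not rigid because it is compatible with $I$. $\square$

**Example 3.2.** For $Tx=2x$ and $z=0$, formula (3.1) gives $Sx=2cx+4x^3$. The second mapping of Example 1.1 is exactly the term $\langle Tx,x\rangle Tx$.

Until the end of the proof of Theorem 3.4, fix $p>2$ and $u\ge0$, and write $\mathcal M=\mathcal M_{p,u}(D)$ and $R=\sup_{x\in D}\|x\|$. Choose $\sigma\in(0,\frac12]$ with $u\sigma^{p-1}(2R)^{p-2}\le\frac12$. For a mapping $G$ and $\eta\in(0,1)$, put
$$G^\eta=(1-\eta)G+\eta\sigma I.$$
The function $e\mapsto\langle e,\Delta x\rangle-u\|e\|^p$ is concave. Hence every $T\in\mathcal M$ satisfies
$$\langle\Delta T^\eta,\Delta x\rangle-u\|\Delta T^\eta\|^p\ge\frac{\eta\sigma}2\|\Delta x\|^2.\tag{3.2}$$
In particular, $T^\eta\in\mathcal M$.

The next lemma allows us to replace $T$ near a compact set. Its logarithmic cutoff is a standard device in flexibility results; compare Bär and Hanke [11].

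**Lemma 3.3.** *Let $T\in\mathcal M$ and $\eta\in(0,1)$, and let $\Gamma$ be a nonempty compact set with $\Gamma_\rho\subset D$, where $\rho>0$. There is $\delta\in(0,\rho)$ with the following property. If $G:\Gamma_\rho\to H$ is monotone and nonexpansive on every segment in $\Gamma_\rho$, and $\|G-T\|\le\delta$ on $\Gamma$, then some $T'\in\mathcal M$ satisfies*
$$T'=G^\eta\ \text{ on }\Gamma_\delta,\qquad\|T'-T\|_\infty\le(1+R+\|T\|_\infty)\eta.\tag{3.3}$$

*Proof.* Put $\kappa=\eta\sigma/2$ and $\Lambda=2R+up(2R)^{p-1}$. Since $p>2$, there is $t_0>0$ with $ut_0^{p-2}\le\kappa$. Choose $\rho_1\in(0,\rho)$ with $3\rho_1\le\eta$ and $6\Lambda\rho_1\le\kappa t_0^2$, and set $\delta=\rho_1e^{-3/\kappa}$.

Write $r(x)=\operatorname{dist}(x,\Gamma)$. Comparison with a nearest point of $\Gamma$ gives $\|Gx-Tx\|\le2r(x)+\delta$ on $\Gamma_\rho$. Define
$$\chi=\begin{cases}1,&r\le\delta,\\ \frac\kappa3\log(\rho_1/r),&\delta\le r\le\rho_1,\\0,&r\ge\rho_1.\end{cases}$$
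Let $F=T+\chi(G-T)$ on $\Gamma_\rho$ and $F=T$ elsewhere. Then $F$ is locally Lipschitz and $\|F-T\|_\infty\le3\rho_1$.

Along any segment in $D$ with unit direction $h$, we have almost everywhere
$$\partial_hF=(1-\chi)\partial_hT+\chi\,\partial_hG+(\partial_h\chi)(G-T),$$
where the terms involving $G$ are absent outside $\Gamma_\rho$. The last term vanishes where $r<\delta$, and elsewhere its norm is at most $\frac{\kappa}{3r}\cdot3r=\kappa$. Integration gives
$$\|\Delta F\|\le(1+\kappa)\|\Delta x\|,\qquad\langle\Delta F,\Delta x\rangle\ge-\kappa\|\Delta x\|^2.$$
Thus $T'=F^\eta$ is $\kappa$-strongly monotone, and its Lipschitz constant is at most $1-\eta+\kappa+\eta\sigma\le1$. Moreover, $\|T'-T^\eta\|_\infty\le3\rho_1\le\eta$, which yields (3.3).

It remains to check (2.1). If $\|\Delta x\|\le t_0$, then
$$\langle\Delta T',\Delta x\rangle\ge\kappa\|\Delta x\|^2\ge u\|\Delta x\|^p\ge u\|\Delta T'\|^p.$$
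Suppose that $\|\Delta x\|\ge t_0$. The function $e\mapsto\langle e,\Delta x\rangle-u\|e\|^p$ is $\Lambda$-Lipschitz on $\{\|e\|\le2R\}$. By (3.2),
$$\langle\Delta T',\Delta x\rangle-u\|\Delta T'\|^p\ge\kappa t_0^2-6\Lambda\rho_1\ge0.\qquad\square$$

**Theorem 3.4.** *Let $H$ be separable with $\dim H\ge3$, and let $D\subset H$ be nonempty, bounded, open and convex. Let $p>2$ and $u\ge0$. Then a typical $T\in\mathcal M_{p,u}(D)$ has the following properties:*

(a) *$T$ is strictly monotone;*

(b) *$T$ is rigid on every nonempty open convex subset of $D$.*

*Proof.* For distinct $x,y\in D$ and $\varepsilon>0$, let $\mathcal G(x,y,\varepsilon)$ be the set of $T\in\mathcal M$ that admit an ascending chain from $x$ to $y$ in $D\cap[x,y]_\varepsilon$ of cost less than $\varepsilon$. A fixed chain imposes finitely many strict inequalities that are continuous in $T$. Hence $\mathcal G(x,y,\varepsilon)$ is open. Steps 1–4 show that it is dense.

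**Step 1.** *Let $T\in\mathcal M$, $\Gamma=[x,y]$ and $\varepsilon'>0$. There are $T'\in\mathcal M$ with $\|T'-T\|_\infty<\varepsilon'$, a subspace $E\supset\Gamma$ with $3\le\dim E<\infty$, and numbers $\delta\in(0,\varepsilon')$ and $\mu\in(0,1)$, such that on $E\cap\Gamma_\delta\subset D$:*

- *$T'$ takes values in $E$ and is piecewise affine with no symmetric piece;*
- *$T'$ is $\mu$-strongly monotone and $(1-\mu)$-Lipschitz;*
- *$T'x\ne0$ and $T'y\ne0$.*

Take $\rho\in(0,\varepsilon')$ with $\Gamma_{3\rho}\subset D$, and take $\eta$ so small that the bound in (3.3) is less than $\varepsilon'$. Let $\delta$ be given by Lemma 3.3. Since $T(\Gamma)$ is compact, there is a subspace $E\supset\Gamma$ with $3\le\dim E<\infty$ whose orthogonal projection $P$ satisfies $\|PT-T\|\le\delta/2$ on $\Gamma$.

The mapping $PT$ is monotone and nonexpansive on $E\cap\Gamma_{3\rho}$. Mollification gives a smooth mapping $F_0:E\cap\Gamma_{2\rho}\to E$ with these two properties, as close to $PT$ as we wish.

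Interpolate $F_0$ on the standard triangulation of a cubic grid in $E$. As the mesh tends to zero, the interpolants and their derivatives converge uniformly on $E\cap\Gamma_\rho$. There are finitely many pieces, so adding a suitable arbitrarily small skew operator makes all of them nonsymmetric. Thus, for any $s>0$, there is a piecewise affine $F_1$ with no symmetric piece such that $F_1-F_0$ is $s$-Lipschitz and bounded by $s$ on $E\cap\Gamma_\rho$. The mapping
$$F=\frac{F_1+sI}{1+2s}+e,\qquad e\in E,$$
is then monotone and nonexpansive on $E\cap\Gamma_\rho$. Choose the approximations and a small vector $e$ so that $\|F-T\|\le\delta$ on $\Gamma$, $F^\eta x\ne0$ and $F^\eta y\ne0$.

Since $P(\Gamma_\rho)\subset E\cap\Gamma_\rho$, the mapping $G=F\circ P$ is defined, monotone and nonexpansive on $\Gamma_\rho$. Lemma 3.3 now gives $T'$, with $\mu=\eta\sigma$.

**Step 2.** *We construct a model mapping with a zigzag along which the monotonicity inequality is an equality.*

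The construction is a corrugation, an idea that goes back to Nash [12]. Let $z,q,m,v\in H$ and $\mu\in(0,1)$ satisfy $\|v\|=1$, $a=\langle m,v\rangle>0$ and $\|m\|\le1-\mu$. Put $\theta=\mu/12$, and let $\tau>0$. Take $N$ and $\xi$ from Lemma 2.2.

Since $\dim H\ge3$, there is a unit vector $w$ orthogonal to both $q$ and $\xi$. The vector $\zeta=w-\langle w,v\rangle\xi$ satisfies
$$\langle\zeta,v\rangle=0,\qquad\langle\zeta,w\rangle=1,\qquad\|\zeta\|\le2.$$
Let $\psi(t)=\operatorname{dist}(t,2\tau\mathbb Z)$. For $h\in H$, write $X=\langle\xi,h\rangle$ and $Y=\theta\langle\zeta,h\rangle$, and define
$$G(z+h)=q+Nh+a\theta\bigl(Y-2\psi(X)\bigr)\zeta.\tag{3.4}$$
The Lipschitz constant of $G$ is at most $1-\mu+2\theta(2\theta+4)\le1$. Since $\psi$ is $1$-Lipschitz,
$$\langle\Delta G,\Delta h\rangle=a\bigl[(\Delta X)^2+(\Delta Y)^2-2\,\Delta\psi\,\Delta Y\bigr]\ge0.\tag{3.5}$$
So $G$ is monotone and nonexpansive on $H$. Also,
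$$\|G(z+tv)-(q+tm)\|\le4\theta\tau\le\tau,\qquad\forall t\in\mathbb R.\tag{3.6}$$

Define the zigzag
$$z_i=z+i\tau v\quad(i\text{ even}),\qquad z_i=z+i\tau v+\frac\tau\theta w\quad(i\text{ odd}).$$
Between consecutive points we have $\Delta X=\tau$ and $\Delta Y=\Delta\psi=\pm\tau$. Hence (3.5) gives
$$\langle Gz_{i+1}-Gz_i,z_{i+1}-z_i\rangle=0.\tag{3.7}$$

**Step 3.** *Every $T\in\mathcal M$ with $\langle Tx,y-x\rangle>0$ lies in the closure of $\mathcal G(x,y,\varepsilon)$.*

By Step 1, we may assume that on $[x,y]$ the mapping $T$ is piecewise affine, $\mu$-strongly monotone and $(1-\mu)$-Lipschitz. Put
$$\ell=\|y-x\|,\quad v=\frac{y-x}{\ell},\quad b=\langle Tx,v\rangle>0,\quad\theta=\frac\mu{12},\quad L=1+R+\|T\|_\infty.$$
By monotonicity, $\langle Tz,v\rangle\ge b$ for all $z\in[x,y]$.

Choose finitely many pairwise disjoint closed segments $\Gamma^j=[z^j,z^j+\ell_jv]$ in $[x,y]\setminus\{x,y\}$ such that:

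- $T$ is affine on each of them, say $T(z^j+tv)=q_j+tm_j$;
- $0<\ell_j\le\theta b/4$;
- the gaps that they leave in $[x,y]$ have total length less than $\varepsilon b/4$.

Let $\Gamma=\bigcup_j\Gamma^j$, and choose $\rho>0$ so that the sets $\Gamma^j_\rho$ are pairwise disjoint subsets of $D$. Take any $\eta\in(0,1)$ with
$$\frac{2(L+1)\eta}\theta\le\frac b4,\qquad\frac{8\eta\ell}{b\theta^2}<\frac\varepsilon2,\tag{3.8}$$
and let $\delta$ be given by Lemma 3.3. Finally, take $k\in\mathbb N$ so large that the numbers $\tau_j=\ell_j/(2k)$ satisfy $\tau_j/\theta<\min\{\delta,\eta,\varepsilon\}$.

On $\Gamma^j_\rho$, define $G$ by (3.4) with the data $z^j,q_j,m_j,\tau_j$, and denote the corresponding vector $w$ by $w_j$. By (3.6), Lemma 3.3 applies. It gives $T'\in\mathcal M$ with $\|T'-T\|_\infty\le L\eta$ and $T'=G^\eta$ on $\Gamma_\delta$.

Form a chain from $x$ to $y$ by crossing each gap in one step, and each $\Gamma^j$ by its zigzag $z_0,\dots,z_{2k}$. The zigzags lie in $\Gamma_\delta$, and the whole chain lies in $D\cap[x,y]_\varepsilon$.

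A zigzag step has the form $d=\tau_j(v\pm w_j/\theta)$, so $\|d\|\le2\tau_j/\theta$. It starts at a point $z$ within distance $\eta$ of some $z'\in\Gamma^j$. Since $w_j\perp q_j$, we have $|\langle Tz',w_j\rangle|\le\ell_j$. Also $\|T'z-Tz'\|\le(L+1)\eta$. Thus (3.8) gives
$$\langle T'z,d\rangle\ge\tau_j\Bigl(b-\frac{\ell_j}\theta-\frac{2(L+1)\eta}\theta\Bigr)\ge\frac{b\tau_j}2.$$
By (3.7),
$$\langle T'(z+d)-T'z,d\rangle=\eta\sigma\|d\|^2\le\frac{4\eta\tau_j^2}{\theta^2}.$$
So this step is ascending, and by (2.2) it costs at most $8\eta\tau_j/(b\theta^2)$. All the zigzags together cost at most $8\eta\ell/(b\theta^2)<\varepsilon/2$.

For a gap of length $g$ starting at $z$, we have $\langle T'z,gv\rangle\ge g(b-L\eta)\ge gb/2$. Since $T'$ is nonexpansive, this step costs at most $2g/b$. All the gaps together cost less than $\varepsilon/2$.

Hence $T'\in\mathcal G(x,y,\varepsilon)$. As $\eta$ can be arbitrarily small, Step 3 is proved.

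**Step 4.** *The set $\mathcal G(x,y,\varepsilon)$ is dense in $\mathcal M$.*

By Step 1 and Lemma 2.3, every nonempty open set $\mathcal O\subset\mathcal M$ contains a mapping with an ascending chain $x=x_0,\dots,x_k=y$ in $D\cap[x,y]_{\varepsilon/2}$. Shrink $\mathcal O$ so that this chain is ascending for all its members.

By Step 3, each of the open sets $\mathcal O\cap\mathcal G(x_i,x_{i+1},\varepsilon/(2k))$ is dense in $\mathcal O$. So they have a common member. Concatenating its $k$ chains shows that this member belongs to $\mathcal G(x,y,\varepsilon)$.

**Step 5.** *We prove* (a) *and* (b).

Let $Q$ be a countable dense subset of $D$. By Baire's theorem,
$$\mathcal G=\bigcap\{\mathcal G(x,y,1/k):x,y\in Q,\ x\ne y,\ k\in\mathbb N\}$$
is a dense $G_\delta$ set. Let $T\in\mathcal G$, and let $U\subset D$ be nonempty, open and convex. For $x,y\in Q\cap U$, we have $[x,y]_{1/k}\subset U$ for large $k$. Lemma 2.1 shows that $T$ is rigid on $U$, which proves (b).

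For (a), consider the sets
$$\Bigl\{T\in\mathcal M:\inf_{\|\Delta x\|\ge1/k}\langle\Delta T,\Delta x\rangle>0\Bigr\},\qquad k\in\mathbb N.$$
They are open because $D$ is bounded. They are dense because they contain $T^\eta$ for every $T\in\mathcal M$ and $\eta\in(0,1)$. Every member of their intersection is strictly monotone. $\square$

The restriction on the dimension cannot be removed.

**Proposition 3.5.** *Let $\dim H\le2$, and let $T:D\to H$ be monotone and Lipschitz. Suppose that $\inf_{x\in D}\langle Tx,e\rangle>0$ for some unit vector $e$. Then $e^fT$ is monotone for some nonconstant Lipschitz function $f$ on $D$. Hence $T$ is not rigid on $D$.*

*Proof.* We construct $f$ so that
$$\langle Tx,y-x\rangle\ge0\quad\Longrightarrow\quad f(y)\ge f(x).\tag{3.9}$$
In dimension one, take $f(x)=\langle x,e\rangle$.

In dimension two, choose coordinates with $e=(0,1)$, write $T=(T_1,T_2)$, and extend $g=-T_1/T_2$ to a Lipschitz function on $\mathbb R^2$. Let $f(z)$ be the value at $0$ of the solution of $Y'(s)=g(s,Y(s))$ whose graph passes through $z$. Then $f$ is Lipschitz on bounded sets, strictly increasing in the second variable, and constant on the graph of each solution.

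Let $d=y-x$ and $\langle Tx,d\rangle\ge0$. For every $z\in[x,y]$, monotonicity gives $\langle Tz,d\rangle\ge0$, that is, $d_2\ge g(z)d_1$. Comparison with the solution through $z$ yields $f(z+td)\ge f(z)-o(t)$ as $t\downarrow0$. So the Lipschitz function $t\mapsto f(x+td)$ is nondecreasing on $[0,1]$, which proves (3.9).

We now verify that $e^{f(y)}\langle Ty,d\rangle\ge e^{f(x)}\langle Tx,d\rangle$ for arbitrary $x,y\in D$. If $\langle Tx,d\rangle\ge0$, this follows from (3.9) and the monotonicity of $T$. If $\langle Ty,d\rangle\le0$, interchange $x$ and $y$. In the remaining case, the left side is positive and the right side is negative. $\square$

The mappings in Proposition 3.5 include a nonempty open subset of every $\mathcal M_{p,u}(D)$, namely a neighborhood of the constant mapping $e$. Together with Theorems 3.1 and 3.4, this gives the exact range of typical rigidity.

**Corollary 3.6.** *Let $H$ be separable, $p\ge2$ and $u>0$. Rigidity on $D$ is typical in $\mathcal M_{p,u}(D)$ if and only if $p>2$ and $\dim H\ge3$. For $p=2$, no member is rigid. Among all monotone nonexpansive mappings on $D$, rigidity is typical if and only if $\dim H\ge3$.*

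In finite dimensions, the Lipschitz condition can be dropped.

**Corollary 3.7.** *Let $D\subset\mathbb R^n$ with $n\ge3$. In the space of continuous monotone mappings $\overline D\to\mathbb R^n$ with the supremum metric, a typical mapping is rigid on every nonempty open convex subset of $D$.*

*Proof.* Let $\varrho$ be a smooth probability density with compact support in $D$. For $0<s<1$, the mappings
$$x\mapsto\int T((1-s)x+sz)\varrho(z)\,dz$$
are monotone and Lipschitz, and they converge uniformly to $T$ as $s\downarrow0$. Each is a positive multiple of a member of $\mathcal M_{3,0}(D)$, extended to $\overline D$. Multiplication by a positive constant preserves ascending chains and their costs. By Step 4, the analogues of the sets $\mathcal G(x,y,\varepsilon)$ are therefore open and dense in the present complete space. We conclude as in Step 5. $\square$

For the split problem, we obtain the following.

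**Corollary 3.8.** *Let $T$ be rigid on $D$, as is the typical mapping of Theorem 3.4. Let $H_2$ be a real Hilbert space, $A:H\to H_2$ a bounded linear operator, and $S:A(D)\to H_2$ a monotone mapping. Then* (SVIP) *with $K=A(C)$ is solvable for every closed segment $C\subset D$ if and only if $A^*SA=cT$ on $D$ for some $c\ge0$. If this holds and $S$ is inverse strongly monotone, then $c=0$.*

*Proof.* For $x\in C$, we have $Ax\in VI(A(C),S)$ exactly when $x\in VI(C,A^*SA)$. Thus the solvability condition says that the monotone mapping $A^*SA$ is compatible with $T$. Necessity follows from rigidity. Sufficiency holds because the variational inequality of a continuous mapping on a segment has a solution.

If $S$ is inverse strongly monotone, so is $A^*SA$. Then $c>0$ would contradict Theorem 3.1. $\square$

For matrices, inverse strong monotonicity is the only obstruction to rigidity on the whole space.

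**Theorem 3.9.** *A monotone linear mapping $M:\mathbb R^n\to\mathbb R^n$ is rigid on $\mathbb R^n$ if and only if it is not inverse strongly monotone.*

*Proof.* Put $q(x)=\langle Mx,x\rangle$ and $V=\ker(M+M^*)$. The form $q$ depends only on the component of $x$ in $V^\perp$, where it is positive definite. Hence $M$ is inverse strongly monotone exactly when it vanishes on $V$.

Suppose that $Mv\ne0$ for some $v\in V$, and put $\lambda(x)=\langle Mx,v\rangle=-\langle x,Mv\rangle$. If $\lambda(x)>0>\lambda(y)$, consider the chain
$$x,\quad x+tv,\quad y+tv,\quad y\qquad(t>0).$$
Its first and last steps are ascending and cost nothing. For the middle step,
$$\langle M(x+tv),y-x\rangle=\langle Mx,y-x\rangle+t\bigl(\lambda(x)-\lambda(y)\bigr)\to\infty\qquad(t\to\infty),$$
while the numerator on the right of (2.2) remains $q(y-x)$. So the chain is ascending for large $t$, and its cost tends to zero. Replacing $v$ by $-v$ gives such chains from $y$ to $x$. Two points at which $\lambda$ has the same sign can be joined through a point of the opposite sign. Lemma 2.1, with $Q=\{\lambda\ne0\}$, shows that $M$ is rigid.

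Suppose instead that $M$ vanishes on $V$. Then so does $M^*$, and hence $|\langle Mx,h\rangle|\le\beta\sqrt{q(x)q(h)}$ for some $\beta>0$. Also $|q'(x)h|\le2\sqrt{q(x)q(h)}$. For $s=1/(2\beta)$, the mapping $Sx=(1+q(x))^sMx$ satisfies
$$\langle S'(x)h,h\rangle\ge(1+q(x))^s\,q(h)\Bigl(1-\frac{2s\beta\,q(x)}{1+q(x)}\Bigr)\ge0.$$
Thus $S$ is monotone and compatible with $M$. It is not a constant multiple of $M$ unless $M=0$, and the zero mapping is not rigid. $\square$

The last example shows that boundedness of the domain in Theorem 3.1 and finite dimension in Theorem 3.9 cannot be omitted.

**Example 3.10.** Regard $H=\ell^2(\mathbb C)$ as a real Hilbert space, and put $(Mx)_k=(\mathrm i/k+1/k^2)x_k$. Then $\|Mx\|^2\le2\langle Mx,x\rangle$, so $M$ is inverse strongly monotone. We show that $M$ is rigid on $H$.

If a smooth compact arc $\gamma$ satisfies $\langle M\gamma,\gamma'\rangle>0$, then fine inscribed polygons are ascending, and their costs tend to
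$$\int\frac{\langle M\gamma',\gamma'\rangle}{\langle M\gamma,\gamma'\rangle}\,dt.\tag{3.10}$$
Let $x,y\ne0$ have finite support. Put $x'=x+sMx$ and $y'=y-sMy$ for a small $s>0$. Take a large index $k$ outside both supports, and let $e_k$ be the corresponding unit vector. Starting at $x'+e_k/k$, move the $k$th coordinate $z$ in three stages.

1. Let $z'=(1+\mathrm i)z$ until $|z|=k$.
2. Let $z'=\mathrm iz$ for one unit of time, while the other coordinates move linearly from $x'$ to $y'$.
3. Let $z'=(-1+\mathrm i)z$ until $|z|=1/k$.

The first and third stages each last $2\log k$, and their integrands in (3.10) are $2/(k+1)$ and $2/(k-1)$. In the second stage, the denominator is $k+O(1)$ and the numerator is $O(1)$. So the total is $O(k^{-1}\log k)$.

Add an initial step from $x$ and a final step to $y$. For small $s$ and large $k$, these steps are ascending, and their costs tend to $O(s)$ as $k\to\infty$. Letting $k\to\infty$ and then $s\to0$, we obtain chains of arbitrarily small cost from $x$ to $y$. Lemma 2.1 applies.

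**Remark 3.11.** (a) By Theorem 3.1, the phenomenon of Example 1.1 occurs on bounded open convex domains for every inverse strongly monotone mapping, that is, throughout the class treated in [1]. By Corollary 3.8 with $A=I$, the typical mapping of Theorem 3.4 is compatible with no nonzero member of that class, even on a small ball.

(b) Proposition 3.5 shows that rigidity is not typical on bounded planar domains. It does not classify the rigid mappings on such domains. Theorem 3.4 makes no assertion about nonseparable spaces.
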